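\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newtheorem{assumption}{\textbf{Assumption}}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\pe}{p_{\mathrm e}}

\begin{document}
\title{The Cost of Memory in Estimating the Fisher Information of Binary Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information rate of a process with memory can be estimated by
simulating it at nearby parameter values. Shi and Rojas obtain in this way a
mean error of order $n^{-1/3}$ for each fixed, sufficiently regular source of
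finite memory. This paper determines how the best attainable error depends on
the memory. The sources are binary and Markov of order at most $L$, with
$S=2^L$ contexts and a scalar parameter. Their transition probabilities are
positive and have $\beta\ge2$ derivatives, each bounded by the probability
itself; no bound on the mixing time is imposed. The simulator returns independent
stationary trajectories, $n$ symbols in total, at parameter values and lengths
that may be chosen adaptively between calls. We prove that the minimax mean
error is of order
$\min\{1,\;S^{5/2}/n+S/\sqrt n+n^{-(\beta-1)/(2\beta)}\}$, with constants that
depend only on $\beta$. A small constant error therefore takes order $S^{5/2}$
symbols, although order $S$ symbols suffice to compress the source with small
redundancy. The cause is that a parameter step much larger than $1/S$ can drive
the process out of the contexts that carry the information. For every
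$\gamma\in(0,1)$, the lower bound persists with $S^{1-\gamma}$ in place of $S$
when all transition probabilities are bounded below by a sufficiently small
constant that depends only on $\gamma$ and $\beta$.
\end{abstract}

\begin{IEEEkeywords}
Fisher information, Markov sources, minimax lower bounds, sample complexity,
shift registers, simulation-based inference.
\end{IEEEkeywords}

\section{Introduction}

The Fisher information fixes the precision that an experiment can deliver, and
with it the amount of data worth collecting~\cite{lehmann}. When a model is
given only as a simulator, this quantity has to be estimated from simulated
data. For independent observations, Berisha and Hero~\cite{berisha} estimate
divergences between nearby parameter values and fit a quadratic form to them.
Coulton and Wandelt~\cite{coulton} study finite differences of simulated
moments, and correct the upward bias that simulation noise produces.

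Shi and Rojas~\cite{shi} extend the divergence approach to processes with
memory. They estimate divergence rates by context-tree weighting
(CTW)~\cite{willems,cai}, and prove that trajectories of length $n$ and a step
of order $n^{-1/6}$ give a mean error of order $n^{-1/3}$. The constant in their
bound depends on the source, in particular through the smallest probability of
a context at the simulated parameter values. Their analysis thus leaves open how much
simulation a source of memory length $L$ requires, by their method or by any
other.

A natural guess is that the answer is close to the number of contexts,
$S=2^L$. A binary source has $S$ free transition probabilities, and CTW
compresses it with small redundancy once $n$ is a large multiple of $S$,
however slowly it mixes~\cite{willems}. This paper shows that the answer, for
smooth sources with no bound on the mixing time, is $S^{5/2}$. The
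Fisher information weights each context by its probability at the target
parameter value, but a derivative can be measured only by moving away from that
value. The stationary law may react to such a move about $S$ times more strongly
than any single transition probability does. A large step then shows the wrong
contexts, and a small step shows the right ones with very little signal.

Three lines of earlier work come closest. The first concerns noisy finite
differences, for which the exponent $(\beta-1)/(2\beta)$ under $\beta$ bounded
derivatives is classical~\cite{fabian,polyak}; see~\cite{lam} for minimax
results on the estimators themselves. It involves no memory. The second concerns
inference on a single Markov chain. Under reversibility and a mixing condition,
the entropy rate can be estimated from slightly fewer samples than there are
transition probabilities~\cite{han}. Identity testing~\cite{wolfer} and the
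learning of every transition probability of a binary source~\cite{skorski} are
made expensive by rare states. That mechanism does not apply directly here,
since contexts that are rare at the target contribute little to the
Fisher information. The third is the perturbation theory of stationary
laws~\cite{ocinneide,thiede}, which supplies the factor $S$ as an upper bound
for general chains. We show that binary sources attain this factor, and that it
can conceal a constant amount of Fisher information. To our knowledge, no
earlier lower bound describes the effect of memory of length $L$ on this
estimation problem.

For binary sources with a scalar parameter, under the simulator and regularity
assumptions of Section~\ref{sec:problem}, the contributions are the following:
\begin{enumerate}
\item A lower bound on the mean error of every estimator, including those that
choose their simulations adaptively, for every memory length and budget.
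\item An estimator that matches this bound up to a constant factor. It is given
$\beta$ and an upper bound $L$ on the memory length.
\item A second lower bound, which loses an arbitrarily small amount in the
exponent of $S$ and holds when all transition probabilities exceed a
sufficiently small constant independent of $L$ and $n$.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:method}
describes the estimator, Section~\ref{sec:theory} presents the lower bounds and
the minimax rate, and Section~\ref{sec:conclusion} closes with the remaining
questions. The appendices contain the proofs.

\textit{Notation.} The letters $c$ and $C$ denote positive constants that may
change between occurrences. They depend only on $\beta$ unless stated otherwise,
and $a\asymp b$ means $cb\le a\le Cb$. We write $D(\cdot\|\cdot)$ for the
Kullback--Leibler (KL) divergence.

\section{Problem Formulation}
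\label{sec:problem}

This section recalls the quantity to be estimated, specifies the simulator and
the model class, and defines the minimax error.

\subsection{The Fisher Information Rate}

Fix $L\ge1$ and let $S=2^L$. A \emph{context} is a string $s\in\{0,1\}^L$. A
\emph{model} assigns to each $\theta\in[-1,1]$ positive probabilities
$T_\theta(a\mid s)$ of emitting $a\in\{0,1\}$ when the last $L$ symbols are $s$.
The contexts form an irreducible Markov chain, whose stationary law $\pi_\theta$
is called the \emph{occupancy}. The target parameter value is $\theta_0=0$, and
a dot denotes the derivative in $\theta$.

\begin{definition}[Fisher information rate]
The Fisher information rate of the model at the target is
\begin{equation}
I:=\sum_{s}\pi_0(s)\sum_{a}\frac{\dot T_0(a\mid s)^2}{T_0(a\mid s)} .
\label{eq:I}
\end{equation}
\end{definition}

This is the limit of the Fisher information of $n$ consecutive symbols divided
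by $n$~\cite[App.~C]{shi}.

\subsection{Assumptions}

\begin{assumption}[Simulator access]
\label{ass:sim}
A \emph{call} specifies $\theta\in[-1,1]$ and a length $\ell\ge1$, and returns
$\ell$ consecutive symbols of a new, independent realization of the stationary
process at $\theta$. The pair $(\theta,\ell)$ may depend on the output of
earlier calls and on private randomness. The lengths of all calls add up to at
most $n$.
\end{assumption}

\begin{assumption}[Regularity]
\label{ass:reg}
For a fixed integer $\beta\ge2$, each map $\theta\mapsto T_\theta(a\mid s)$ is
$\beta$ times continuously differentiable on $[-1,1]$, and
\begin{equation}
\bigl|\partial_\theta^{\,j}T_\theta(a\mid s)\bigr|\le T_\theta(a\mid s),
\qquad j=1,\dots,\beta .
\label{eq:reg}
\end{equation}
\end{assumption}

Assumption~\ref{ass:sim} is the access model of~\cite{shi}, extended to allow
adaptive choices and unequal lengths. The length of a call is fixed before its
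output is seen, and the user cannot choose the initial context or share random
numbers between calls.

Up to constants, Assumption~\ref{ass:reg} says that the first $\beta$
derivatives of $\log T_\theta(a\mid s)$ are bounded. The standing assumptions
of~\cite{shi} have three derivatives, and the rate $n^{-1/3}$ is proved there
with four. Condition~\eqref{eq:reg} gives $0\le I\le1$, so estimates may be
taken in $[0,1]$.

\subsection{Problem Statement}

Let $\mathcal M(L)$ be the class of models that satisfy
Assumption~\ref{ass:reg}. Let $\mathcal M_\delta(L)$ be the subclass in which
$T_\theta(a\mid s)\ge\delta$ for all $\theta,s,a$. Every member of
$\mathcal M(L)$ lies in $\mathcal M_\delta(L)$ for some $\delta>0$. The
\emph{minimax error} is
\[
R(n,L):=\inf_{\widehat I}\;\sup_{\mathcal M(L)}\;\E|\widehat I-I| ,
\]
where the infimum runs over all procedures allowed by
Assumption~\ref{ass:sim}. The same quantity over $\mathcal M_\delta(L)$ is
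$R_\delta(n,L)$. Both will be compared with
\begin{equation}
\psi(n,S):=\min\Bigl\{1,\;\frac{S^{5/2}}{n}+\frac{S}{\sqrt n}+n^{-\rho}\Bigr\},
\qquad \rho:=\frac{\beta-1}{2\beta}.
\label{eq:psi}
\end{equation}

\section{Small-Step Estimation of the Fisher Information}
\label{sec:method}

The estimator evaluates~\eqref{eq:I} context by context. Its step is small
enough that the contexts which matter at the target are still visited after the
perturbation.

\subsection{Sensitivity of the Occupancy}

The admissible step follows from a standard entrywise perturbation
bound~\cite{ocinneide}, whose short proof is included in
Appendix~\ref{app:aux}.

\begin{lemma}[Occupancy ratio]
\label{lem:ratio}
Under Assumption~\ref{ass:reg}, every context satisfies
$e^{-2S|\theta|}\le\pi_\theta(s)/\pi_0(s)\le e^{2S|\theta|}$.
\end{lemma}

A step $\varepsilon\le1/S$ therefore changes every occupancy by at most a
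constant factor.

\subsection{Product of Independent Differences}

Write $Q(s,a):=\pi_0(s)T_0(a\mid s)$, so that
$I=\sum_{s,a}\pi_0(s)^2\,\dot T_0(a\mid s)^2/Q(s,a)$. The weights are estimated
from a reference batch of trajectories. The squared derivative is estimated by
the product of two independent finite differences. This sample splitting is a
usual device for quadratic functionals~\cite{bickel}, and it avoids the noise
bias discussed in~\cite{coulton}. Let $w_0,\dots,w_{\beta-1}$ be the numbers for
which $\sum_iw_if(i/\beta)=f'(0)$ for every polynomial $f$ of degree less than
$\beta$. Algorithm~\ref{alg} gives the procedure.

\begin{algorithm}[t]
\caption{Small-step estimator of $I$}
\label{alg}
\begin{algorithmic}[1]
\Require Budget $n$; memory bound $L$; smoothness $\beta$; step
$\varepsilon\in(0,1/S]$.
\State $N\gets\lfloor n/(2L(2\beta+1))\rfloor$. If $N=0$, \textbf{return} $0$.
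\State Draw the reference batch: $N$ trajectories of length $2L$ at $\theta=0$.
\State $\widehat Q(s,a)\gets$ fraction of them that begin with $sa$;
\quad$\widehat\pi(s)\gets\widehat Q(s,0)+\widehat Q(s,1)$.
\State $\mathcal E\gets\{(s,a):\widehat Q(s,a)\ge n^{-1/2}\}$;
\quad$m_s\gets\lceil NL\,\widehat\pi(s)/32\rceil$.
\For{$k\in\{1,2\}$ and $i\in\{0,\dots,\beta-1\}$}
\State Draw a batch of $N$ trajectories of length $2L$ at
$\theta_i=i\varepsilon/\beta$, and list their $NL$ transitions in order.
\State If a context $s$ occurring in $\mathcal E$ starts fewer than $m_s$ of
these transitions, \textbf{return} $0$.
\State For $(s,a)\in\mathcal E$: $\widehat T_{k,i}(a\mid s)\gets$ frequency of
$a$ in the first $m_s$ transitions from $s$.
\EndFor
\State $D_k(s,a)\gets\varepsilon^{-1}\sum_iw_i\widehat T_{k,i}(a\mid s)$ for
$k=1,2$.
\State \textbf{return} the point $\widehat I$ of $[0,1]$ nearest to
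$\sum_{(s,a)\in\mathcal E}\widehat\pi(s)^2D_1(s,a)D_2(s,a)/\widehat Q(s,a)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Mean error of the estimator]
\label{prop:upper}
For every model in $\mathcal M(L)$, every $n\ge1$ and every
$\varepsilon\in(0,1/S]$, Algorithm~\ref{alg} satisfies
\begin{equation}
\E|\widehat I-I|\le C\Bigl(\varepsilon^{\beta-1}+\frac1{\varepsilon\sqrt n}
+\frac{\sqrt S}{\varepsilon^2n}\Bigr).
\label{eq:upper}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The three terms are the differencing
bias, the noise multiplied by the signal, and the product of the two noises. At
$\varepsilon=1/S$ the last two become $S/\sqrt n$ and $S^{5/2}/n$. The next
section shows that no procedure can avoid either of them.

\section{Lower Bounds and the Minimax Rate}
\label{sec:theory}

We first isolate the statistical obstruction in an abstract model. We then
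realize that model by two families of binary sources and state the resulting
rates.

\subsection{Coins That Vanish Under Perturbation}

\begin{definition}[Coin model]
\label{def:coin}
A \emph{coin model} with $K$ coins has an unknown vector
$b\in[-\frac14,\frac14]^K$. A call $(\theta,\ell)$ returns a new record,
generated in a bounded number of finite-valued steps. The earlier steps of the
call determine whether the next step is a toss of a coin, and of which one. A
toss of coin $j$ gives $\sigma\in\{-1,1\}$ with conditional probability
$(1+\sigma\theta b_j)/2$. The conditional laws of all other steps do not depend
on $b$. The number of tosses of coin $j$ in the call is $N_j$.
\end{definition}

A toss of coin $j$ carries Fisher information $b_j^2$ at $\theta=0$, so the
quantity of interest is $\Phi(b):=K^{-1}\sum_jb_j^2$.

\begin{lemma}[Lower bound for coin models]
\label{lem:coin}
Suppose that, for all $\theta$, $\ell$, $j$ and $b$,
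\begin{equation}
\theta^2\,\E_bN_j\le C_0\frac{\ell}{K^3},
\qquad
\theta^4\,\E_{b=0}N_j^2\le C_0\Bigl(\frac{\ell^2}{K^6}+\frac{\ell}{K^{7/2}}\Bigr).
\label{eq:coin}
\end{equation}
Then every adaptive procedure with total length at most $n$ satisfies
\[
\sup_b\E_b|\widehat\Phi-\Phi(b)|
\ge c\min\Bigl\{1,\frac{K^{5/2}}n+\frac K{\sqrt n}\Bigr\},
\]
where $c>0$ depends only on $C_0$.
\end{lemma}

The first condition holds when the coins share a total occupancy that decays
like $e^{-cK|\theta|}$. The second prevents the tosses of a call from piling up
on a few coins. The proof, in Appendix~\ref{app:coin}, uses the random-sign
prior of nonparametric testing~\cite{ingster,paninski}, with a martingale bound
that handles adaptive calls.

\subsection{Two Families of Hard Sources}

A binary source cannot move freely among its contexts, since each context has
only two prescribed successors. The task is to fit order $S$ coins, together
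with a mechanism that amplifies a step by a factor of order $S$, into this rigid
graph.

The first family does so in the coordinates of a maximal-length shift
register~\cite{golomb}. A constant fraction of the contexts hold the coins. Two
long sequences of gates lead from them to a trap, one opened by positive
$\theta$ and the other by negative $\theta$.

\begin{proposition}[Shift-register sources]
\label{prop:lfsr}
For $L\ge7$ and all $n\ge1$,
$R(n,L)\ge c\min\{1,\,S^{5/2}/n+S/\sqrt n\}$.
\end{proposition}

These sources, built in Appendix~\ref{app:lfsr}, have extremely small transition
probabilities. The second family shows that such probabilities are not the
reason for the exponent. Its output stores a counter in an error-correcting
code. The counter performs a random walk with drift proportional to $\theta$,
and the coins sit in the middle third of its range.

\begin{proposition}[Coded-counter sources]
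\label{prop:counter}
For every $\gamma\in(0,1)$ there are $\delta\in(0,\frac14]$, $c>0$ and $L_0$,
depending only on $\gamma$ and $\beta$, such that for $L\ge L_0$ and
$n\le S^{2\beta}$,
\[
R_\delta(n,L)\ge c\min\Bigl\{1,\frac{S^{5(1-\gamma)/2}}{n}
+\frac{S^{1-\gamma}}{\sqrt n}\Bigr\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:counter}.

\subsection{Main Results}

\begin{theorem}[Minimax rate]
\label{thm:main}
Under Assumptions~\ref{ass:sim} and~\ref{ass:reg}, for all $n\ge1$ and $L\ge1$,
\[
c\,\psi(n,2^L)\le R(n,L)\le C\,\psi(n,2^L),
\]
where $c$ and $C$ depend only on $\beta$. Algorithm~\ref{alg} attains the upper
bound with the step $\varepsilon=\min\{1/S,\,n^{-1/(2\beta)}\}$.
\end{theorem}

\begin{theorem}[Uniformly positive transitions]
\label{thm:delta}
Under Assumptions~\ref{ass:sim} and~\ref{ass:reg}, for every $\gamma\in(0,1)$
there are $\delta>0$ and $c>0$, depending only on $\gamma$ and $\beta$, such
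that for all $n\ge1$ and $L\ge1$,
\[
c\,\psi(n,2^{(1-\gamma)L})\le R_\delta(n,L)\le C\,\psi(n,2^L).
\]
\end{theorem}

Both are proved in Appendix~\ref{app:main}. Theorem~\ref{thm:main} divides the
budgets into four ranges:
\begin{center}
\begin{tabular}{lcccc}
\toprule
Budget & $n\le S^{5/2}$ & $S^{5/2}\le n\le S^3$ & $S^3\le n\le S^{2\beta}$
& $n\ge S^{2\beta}$\\
Order of $R(n,L)$ & $1$ & $S^{5/2}/n$ & $S/\sqrt n$ & $n^{-\rho}$\\
\bottomrule
\end{tabular}
\end{center}
Smoothness matters only in the last range. The sources behind the other three
are analytic in $\theta$, so differences of higher order cannot help there.

The theorem also shows how far the rate $n^{-1/3}$ of~\cite{shi} can be improved
for binary sources. For fixed $L$, the exponent $1/3$ is optimal with three
derivatives and improves to $3/8$ with four. The dependence on $L$ is the more
serious limitation. For $\beta\ge3$, maximizing $n^{1/3}\psi(n,S)$ over $n$
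gives
\[
\sup_{n\ge1}\;n^{1/3}R(n,L)\asymp S^{5/6}=2^{5L/6},
\]
which is the best possible constant in a bound of order $n^{-1/3}$ over
$\mathcal M(L)$. Moreover, $R(n,L)\le An^{-1/3}$ forces either $n\le CA^3$ or
$n\ge cA^{-6}\,64^L$. These statements concern the true memory length. They do
not conflict with the robustness to the working depth reported in~\cite{shi},
which concerns a fixed source.

\begin{remark}[Sample-size determination]
For $L\ge7$ and $n\le S^{5/2}$, the proof of Proposition~\ref{prop:lfsr}
exhibits a model with $I$ arbitrarily close to zero that cannot be reliably
distinguished from a mixture of models with $I\ge c$. A sampling budget
proportional to $1/I$, as in~\cite[Sec.~V-E]{shi}, therefore cannot be reliably
planned to within any fixed factor over the whole class.
\end{remark}

\begin{remark}[The structural conditions of~\cite{shi}]
The hard models can be chosen to satisfy the identifiability, topology,
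occupancy and gap assumptions of~\cite{shi} on a neighborhood of $0$ that
depends on the model. Each has $\dot T_0\ne0$ at some context, which gives local
identifiability, and positivity gives the occupancy condition. For a string $s$
of length less than $L$, the difference $\Pr(1\mid0s)-\Pr(1\mid1s)$ is a rational
function of the transition probabilities that does not vanish identically. An
arbitrarily small perturbation of these probabilities, independent of $\theta$,
makes all such differences nonzero at $\theta=0$, and hence nearby. The context
tree is then full and the gap is positive. The hard models
satisfy~\eqref{eq:reg} with a factor $2$ to spare, so the perturbed models stay
in the class, with $\delta$ halved.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We determined, up to constants, the minimax error for estimating the Fisher
information rate of a smooth binary Markov source with a scalar parameter from
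independent stationary simulations. With $S$ contexts, a small constant error
takes order $S^{5/2}$ symbols, and the memory stops affecting the error only at
order $S^{2\beta}$. The obstruction is the movement of the stationary law under
the perturbation. It survives, with almost the same exponents, a small constant
lower bound on the transition probabilities.

Theorem~\ref{thm:delta} does not identify the exponent for a prescribed
$\delta$, and the hard sources mix slowly. The rate for a given $\delta$, or
under a given bound on the mixing time, is not settled here. The lower bounds
also do not cover simulators that accept an initial context or share random
numbers between calls. Since the difficulty lies in reaching the informative
contexts, control of the initial context is the most natural way around it.

\appendices

\section{Auxiliary Lemmas}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
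By the Markov chain tree theorem~\cite{tree}, $\pi_\theta(s)$ is proportional
to the sum, over spanning trees directed towards $s$, of the product of the
$S-1$ transition probabilities on the tree. By~\eqref{eq:reg}, each factor
differs from its value at $0$ by a ratio in $[e^{-|\theta|},e^{|\theta|}]$. The
sum and the normalizing constant therefore each change by a ratio in
$[e^{-S|\theta|},e^{S|\theta|}]$.
\end{proof}

For a finite Markov chain, let $\tau_s\ge0$ be the first time at $s$, and let
$\thit(s):=\max_{s'}\E_{s'}\tau_s$. The following bounds are
standard~\cite{aldous,cho}.

\begin{lemma}[Occupation and perturbation bounds]
\label{lem:chain}
Let $P$ be an irreducible transition matrix with stationary law $\nu$, and let
$s$ be a state.
\begin{enumerate}
\item[(i)] From any initial state, the expected number of visits to $s$ at times
$0,\dots,k-1$ is at most $\nu(s)(k+\thit(s))$.
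\item[(ii)] Every probability vector $\mu$ satisfies
$\|\mu-\nu\|_1\le2\thit(s)\|\mu P-\mu\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the occupation identity~\cite[Ch.~2]{aldous}: if the chain $(X_t)$ starts
at $s$ and $U$ is a stopping time of finite mean with $X_U=s$, then
$\E\sum_{t<U}f(X_t)=\nu(f)\,\E U$ for every $f$. For (i), it suffices to start at
$s$, and we take for $U$ the first visit to $s$ at or after time $k$. For (ii),
let $|f|\le1$ and $g(x):=\E_x\sum_{t<\tau_s}(f(X_t)-\nu(f))$. Then
$|g|\le2\thit(s)$ and $g-Pg=f-\nu(f)$, where the equation at $s$ is the
occupation identity for the first return. Hence $\mu(f)-\nu(f)=(\mu-\mu P)g$.
\end{proof}

Two further facts are used repeatedly. First, let $N$ count events in a
sequence. Suppose that, given the past up to any counted event, the expected
number of counted events from that one onwards is at most $\Gamma$. Summing over
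ordered pairs gives
\begin{equation}
\E N^2\le2\,\Gamma\,\E N .
\label{eq:pairs}
\end{equation}
Second, suppose that a functional is constant under each of two priors, that the
two values differ by $\Delta$, and that the induced laws of the data have KL
divergence at most $1/2$. Their total variation distance is then at most $1/2$,
and every estimator has worst-case mean error at least
$\Delta/4$~\cite[Ch.~2]{tsybakov}. We call this the \emph{two-prior bound}.

\section{Proof of the Upper Bound}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The right side of~\eqref{eq:upper} exceeds a positive constant when $n<S^{5/2}$
or when $n$ is bounded. We may thus assume that $n\ge S^{5/2}$ and that $n$ is
large. Put $\lambda:=n^{-1/2}$. Then $NL\asymp n$ and
$N\lambda\ge c\sqrt n/\log n$. For a pair $e=(s,a)$ we abbreviate
$T=T_0(a\mid s)$, $\pi=\pi_0(s)$ and $Q=\pi T$, and likewise for the estimates.

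\emph{Step 1 (reference batch).}
Let $\mathcal G$ be the event that $|\widehat Q-Q|\le(Q+\lambda)/8$ for all $2S$
pairs. By Bernstein's inequality, $\Pr(\mathcal G^c)\le4Se^{-cN\lambda}$. On
$\mathcal G$,
\begin{equation}
\tfrac79\le\widehat Q/Q\le\tfrac97
\quad\text{and}\quad
\tfrac7{10}\le\widehat\pi/\pi\le\tfrac32
\quad\text{for }e\in\mathcal E,
\qquad
Q\le\tfrac97\lambda\quad\text{for }e\notin\mathcal E .
\label{eq:good}
\end{equation}
In Steps 2--4 we condition on a reference batch in $\mathcal G$.

\emph{Step 2 (enough visits).}
Let $s$ occur in $\mathcal E$. In a batch at $\theta_i$, the number of
transitions from $s$ is a sum of $N$ independent variables in $[0,L]$. By
Lemma~\ref{lem:ratio} and~\eqref{eq:good}, its mean is
$NL\pi_{\theta_i}(s)\ge\frac23e^{-2}NL\widehat\pi\ge NL\widehat\pi/16$. By the
Chernoff bound, it falls below $m_s$ with probability at most $e^{-cN\lambda}$.
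The total probability of $\mathcal G^c$ or of an early return is therefore at
most $CSe^{-cN\lambda}\le C/\sqrt n$, and in that case the error is at most $1$.

Each batch can be generated as follows. Attach to each context $s$ an
independent infinite i.i.d.\ sequence with law $T_{\theta_i}(\cdot\mid s)$, draw
the initial contexts from $\pi_{\theta_i}$, and emit the next unused entry of
the sequence of $s$ at each visit to $s$. Redefine $\widehat T_{k,i}$ through the
first $m_s$ entries of these sequences, and set
\[
\widetilde I:=\sum_{e\in\mathcal E}W(e)D_1(e)D_2(e),
\qquad W(e):=\widehat\pi^2/\widehat Q\le C\pi/T .
\]
Unless the algorithm returns early, $\widehat I$ is the projection of
$\widetilde I$ onto $[0,1]$. It remains to bound $\E|\widetilde I-I|$.

\emph{Step 3 (variance).}
The variables $D_1(e)$ and $D_2(e)$ are independent, with common mean $d$ and
variance $v$. Taylor's theorem, \eqref{eq:reg} and $m_s\ge cn\pi$ give
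\[
|d-\dot T|\le C\varepsilon^{\beta-1}T,\qquad |d|\le CT,\qquad
v\le\frac{CT}{\varepsilon^2n\pi}.
\]
Hence
\[
\operatorname{Var}(WD_1D_2)=W^2(2d^2v+v^2)
\le C\Bigl(\frac{Q}{\varepsilon^2n}+\frac1{\varepsilon^4n^2}\Bigr).
\]
Terms with different contexts are independent, and each context has at most two
terms. The conditional standard deviation of $\widetilde I$ is thus at most
$C(1/(\varepsilon\sqrt n)+\sqrt S/(\varepsilon^2n))$.

\emph{Step 4 (bias).}
The conditional mean of $\widetilde I$ differs from $I$ by at most
\[
\sum_{e\in\mathcal E}\Bigl|W-\frac{\pi^2}{Q}\Bigr|d^2
+\sum_{e\in\mathcal E}\frac{\pi^2}{Q}\,|d^2-\dot T^2|
+\sum_{e\notin\mathcal E}\frac{\pi^2}{Q}\,\dot T^2 .
\]
Since $\pi^2T^2/Q=Q$, the second sum is at most $C\varepsilon^{\beta-1}$ and the
third is at most $CS\lambda$. By~\eqref{eq:good}, each term of the first sum is
at most $C(T|\widehat\pi-\pi|+|\widehat Q-Q|)$, so that sum is at most
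$C\sum_e|\widehat Q-Q|$. Averaged over the reference batch, this is at most
$C\sqrt{S/N}\le C\sqrt{SL/n}\le CS/\sqrt n$. Finally
$S/\sqrt n\le1/(\varepsilon\sqrt n)$, which proves~\eqref{eq:upper}.
\end{proof}

\section{Proof of the Lower Bound for Coin Models}
\label{app:coin}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Constants depend only on $C_0$. Let $P_b$ be the law of all the data, including
the private randomness of the procedure. Let $(\theta_i,\ell_i)$ be the $i$th
call, let $N_{ij}$ be its number of tosses of coin $j$, and put
$V_j:=\sum_i\theta_i^2N_{ij}$. By~\eqref{eq:coin}, under every $b$,
\begin{equation}
A_j:=\sum_i\theta_i^2\,\E_b[N_{ij}\mid\text{earlier calls}]\le C_0n/K^3 .
\label{eq:comp}
\end{equation}

\emph{Step 1 (a common shift).}
Compare $b_j\equiv\frac18$ with $b_j\equiv\frac18+\Delta$, where
$\Delta=c_1\min\{1,K/\sqrt n\}$ and $c_1\le\frac18$. A toss at $\theta$
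contributes at most $C\theta^2\Delta^2$ to the KL divergence, and other steps
contribute nothing. By the chain rule and~\eqref{eq:comp}, the divergence is at
most $C\Delta^2n/K^2\le\frac12$ for small $c_1$. The two values of $\Phi$ differ
by at least $\Delta/4$, so the error is at least $c\min\{1,K/\sqrt n\}$.

\emph{Step 2 (random signs).}
Compare $b=0$ with the mixture $\bar P$ in which the $b_j$ are independent and
uniform on $\{-a,a\}$, where $a\le\frac14$. The values of $\Phi$ are $0$ and
$a^2$. For a toss $t$ with outcome $\sigma_t$ at parameter $\theta$, put
$\alpha_t:=\operatorname{artanh}(a\theta)$, so that $|\alpha_t|\le2a|\theta|$ and
$1\pm\sigma_ta\theta=e^{\pm\sigma_t\alpha_t}/\cosh\alpha_t$. Write $t\in j$ for
the tosses of coin $j$, and let $X_j:=\sum_{t\in j}\sigma_t\alpha_t$. Averaging
the likelihood ratio over the signs gives
\[
\frac{d\bar P}{dP_0}=\prod_j\frac{\cosh X_j}{\prod_{t\in j}\cosh\alpha_t}.
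\]
Under $P_0$, each $X_j$ is the final value of a martingale, so
$\E_0X_j^2=\E_0\sum_{t\in j}\alpha_t^2$. The inequalities
$x^2/2-x^4/12\le\log\cosh x\le x^2/2$ then give
\[
D(P_0\|\bar P)
\le\sum_j\E_0\Bigl[\frac12\sum_{t\in j}\alpha_t^2-\frac{X_j^2}2
+\frac{X_j^4}{12}\Bigr]
=\frac1{12}\sum_j\E_0X_j^4\le Ca^4\sum_j\E_0V_j^2 .
\]
The last step is Burkholder's inequality~\cite{burkholder}, which bounds the
fourth moment of a martingale by a constant times the second moment of the sum
of its squared increments.

\emph{Step 3 (second moment of the exposure).}
The difference $V_j-A_j$ is a martingale sum over the calls. By the second
condition in~\eqref{eq:coin}, its second moment under $P_0$ is at most
$C_0(n^2/K^6+n/K^{7/2})$. Together with~\eqref{eq:comp}, this yields
\[
D(P_0\|\bar P)\le Ca^4(x^2+x),\qquad x:=n/K^{5/2}.
\]
For $a^2=c_2\min\{1,1/x\}$ with $c_2$ small, the divergence is at most $\frac12$,
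so the error is at least $c\min\{1,K^{5/2}/n\}$. Combining this with Step~1
proves the lemma.
\end{proof}

\section{The Shift-Register Sources}
\label{app:lfsr}

\begin{proof}[Proof of Proposition~\ref{prop:lfsr}]
Put $m:=L-4$, $K:=2^m=S/16$ and $M:=K/4$. The coins are indexed by the finite
field $\mathbb F_K$.

\emph{Step 1 (coordinates).}
Let $\omega$ generate the multiplicative group of $\mathbb F_K$, and let
$\sum_{i=0}^mf_iz^i$, with $f_m=1$, be its minimal polynomial over
$\mathbb F_2$. Define $g_0:=1$ and $g_i:=\omega g_{i-1}+f_{m-i}$. Then
$g_0,\dots,g_{m-1}$ is a basis of $\mathbb F_K$ over $\mathbb F_2$, and $g_m=0$.
For a binary sequence $(Y_t)$ set
\[
u_t:=\sum_{i=0}^{m}f_{m-i}Y_{t-i}\in\mathbb F_2,
\qquad
x_t:=\sum_{i=0}^{m-1}g_iY_{t-i}\in\mathbb F_K .
\]
The recursion for $g_i$ gives $x_t=\omega x_{t-1}+u_t$. The last $L$ symbols
determine $x_t$ and the \emph{pattern} $u_{t-3}u_{t-2}u_{t-1}u_t$. Conversely,
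these determine $x_{t-4},\dots,x_t$, and hence the last $L$ symbols. Contexts
are therefore in bijection with pairs $(x,p)\in\mathbb F_K\times\{0,1\}^4$.
Choosing the next symbol is equivalent to choosing the next input $u$, and the
transition is
\[
(x,\;p_1p_2p_3p_4)\longmapsto(\omega x+u,\;p_2p_3p_4u).
\]

\emph{Step 2 (a reducible chain).}
Let $x_*:=1/(1+\omega)$ be the fixed point of $x\mapsto\omega x+1$. Since
$2(M+1)\le K-2$, there are two disjoint arcs
$\{z_\pm,\omega z_\pm,\dots,\omega^Mz_\pm\}$ of nonzero elements that avoid
$x_*$. Call the first $M$ elements of each arc its \emph{gates}, and denote its
last element by $y_\pm$. Define a transition matrix $P^0_\theta$ by the
following rules.
\begin{center}
\begin{tabular}{ll}
\toprule
Pattern & Next input $u$ at the context $(x,p)$\\
\midrule
$0101$ & $1$ with probability $(1+\theta b_x)/2$\\
$1101$ & $1$ with probability $(1-\theta b_x)/2$\\
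$0010,\,0011,\,0110,\,0111,\,1010,\,1100,\,1110$ & $1$\\
$0100,\,1000,\,1001,\,1011$ & $0$\\
$0000$ & $0$ with probability $e^{\pm\theta/4}/2$ at a gate of arc $\pm$;
$1$ at all other $x$\\
$0001$ & $1$ if $x\in\{\omega y_++1,\,\omega y_-+1\}$; $0$ at all other $x$\\
$1111$ & $0$ if $x=x_*$; $1$ at all other $x$\\
\bottomrule
\end{tabular}
\end{center}
The sets
\[
H:=\mathbb F_K\times\{0101,1101,1010,1011,0110\},
\qquad
W:=\{(x,1111):x\ne x_*\}
\]
are closed. Following the table shows that every other context leads into
$H\cup W$ in a bounded number of steps. The set $W$ is a single cycle, because
$(\omega x+1)-x_*=\omega(x-x_*)$.

The chain on $H$ is doubly stochastic for all $\theta$ and $b$. Indeed, the two
\emph{coin contexts} $(x,0101)$ and $(x,1101)$ have the same two successors and
opposite biases, and the other moves in $H$ are bijective.

It is also irreducible. From a coin context with first coordinate $x$, the
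inputs $01$ and $101$ lead to coin contexts with first coordinates
\[
A_0(x)=\omega^2x+1,\qquad A_1(x)=\omega^3x+\omega^2+1 ,
\]
and every context of $H$ lies on one of these paths. The compositions of $A_0$
and $A_1$ form a group, as they are permutations of a finite set. We have
$A_0A_1(x)-A_1A_0(x)=\omega^4-\omega^3\ne0$, so the group contains a nonzero
translation. Conjugating by $A_1A_0^{-1}$, which has slope $\omega$, produces
all translations. Every $x$ is therefore reached, and irreducibility follows.
The stationary laws of $P^0_\theta$ are thus the mixtures of the uniform laws
$U_H$ and $U_W$.

Let $\varphi_\theta(s)$ be the probability of ending in $W$ when starting at
$s$. From $(z_\pm,0000)$, a path that passes all $M$ gates reaches
$(y_\pm,0000)$. It then receives four inputs $1$ and enters $W$, since
$y_\pm\ne x_*$. A path that fails at a gate visits the patterns $0001$, $0010$,
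$0101$ and enters $H$. Hence
\begin{equation}
\varphi_\theta(z_\pm,0000)=2^{-M}e^{\pm M\theta/4}.
\label{eq:gates}
\end{equation}

\emph{Step 3 (positive models and their occupancy).}
For small $\eta>0$, modify the chain in three ways.
\begin{itemize}
\item At the two contexts $(\omega^{-3}z_\pm,1010)\in H$, use the input $0$ with
probability $\eta$. This input leads, through the patterns $0100$ and $1000$, to
$(z_\pm,0000)$.
\item At one fixed context of $W$, use the input $0$ with probability $a\eta$,
where $a:=2^{1-M}|W|/|H|$. This input leads, through $1110$, into $H$.
\item Replace every resulting transition probability $T$ by
$(1-2\eta^2)T+\eta^2$.
\end{itemize}
The result $P^\eta_\theta$ is a model in $\mathcal M(L)$. Indeed, only the coin
contexts and the gates depend on $\theta$, they satisfy
$|\partial_\theta^jT|\le T/2$ for all $j\ge1$, and the last modification
preserves this inequality.

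We claim that, as $\eta\downarrow0$ with $L$ and $b$ fixed, the occupancy
$\pi^\eta_\theta$ converges uniformly in $\theta$ to
\begin{equation}
w(\theta)U_H+(1-w(\theta))U_W,
\qquad w(\theta):=\frac1{1+\cosh(M\theta/4)} .
\label{eq:limit}
\end{equation}
Write $P^\eta_\theta=P^0_\theta+\eta G+O(\eta^2)$. Stationarity and
$P^0_\theta\varphi_\theta=\varphi_\theta$ imply
$\pi^\eta_\theta G\varphi_\theta=O(\eta)$, uniformly in $\theta$. Take any
sequence along which $\eta\to0$ and both $\theta$ and $\pi_\theta^\eta$ converge.
The limit is stationary for the limiting matrix $P^0_\theta$, so it equals
$wU_H+(1-w)U_W$ for some $w$. Since $\varphi_\theta$ is continuous in $\theta$,
the limit also annihilates $G\varphi_\theta$. By~\eqref{eq:gates}, this says
\[
\frac{w}{|H|}\,2^{1-M}\cosh(M\theta/4)=\frac{1-w}{|W|}\,a ,
\]
that is, $w=w(\theta)$. Compactness proves the claim.

\emph{Step 4 (reduction to a coin model).}
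Consider the simulator that draws an initial context from~\eqref{eq:limit}, runs
$P^0_\theta$ for $\ell$ steps, and reveals everything. It is a coin model. A step
from $(x,0101)$ or $(x,1101)$ is a toss of coin $x$, with $\sigma=1$ meaning
$u=1$ in the first case and $u=0$ in the second. The initial law does not depend
on $b$.

Since $|H|=5K$ and $w(\theta)\le2e^{-K|\theta|/16}$, we have
$\E_bN_x=2\ell w(\theta)/(5K)$, and the first condition in~\eqref{eq:coin}
holds. For the second, let $b=0$. Every possible move $s\to s'$ in $H$ has
probability at least $\frac12$, and the mean return time to $s$ is $|H|$. Hence
$\E_{s'}\tau_s\le2|H|$. Summing this bound backwards along a directed path gives
$\thit(s)\le2|H|^2$ within $H$. Lemma~\ref{lem:chain}(i) and~\eqref{eq:pairs}
now give
\[
\theta^4\,\E_0N_x^2
\le C\theta^4\,\frac{\ell w(\theta)}{K}\Bigl(\frac\ell K+K\Bigr)
\le C\Bigl(\frac{\ell^2}{K^6}+\frac{\ell}{K^4}\Bigr).
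\]
Lemma~\ref{lem:coin} therefore applies with an absolute constant $C_0$.

\emph{Step 5 (passage to the limit).}
Fix $n$, $b$ and a procedure. It makes at most $n$ calls, each of length at most
$n$. By the uniform convergence in Step~3, the law of its data under $P^\eta$
converges in total variation to the law it has in the coin model. Moreover, the
Fisher information rate of $P^\eta$ converges to
\[
w(0)\,\frac{2}{5K}\sum_xb_x^2=\frac{\Phi(b)}5 ,
\]
because the gates have vanishing occupancy and information at most $1$ each. The
worst-case error of the procedure over $\mathcal M(L)$ is thus at least its
worst-case error for $\Phi(b)/5$ in the coin model. Lemma~\ref{lem:coin} and
$K=S/16$ finish the proof.
\end{proof}

\section{The Coded-Counter Sources}
\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Constants may depend on $\gamma$ and $\beta$, and $L$ is large. Put
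$r:=\lceil4/\gamma\rceil$. A model of smaller order also belongs to
$\mathcal M_\delta(L)$, so after decreasing $L$ by at most $r$ we may assume
$L=(r+1)B$ with $B$ an integer. This changes $S$ by a bounded factor, so that
$n\le CS^{2\beta}$. The output will consist of \emph{frames} of length $F:=rB$,
each made of $r$ \emph{blocks} of length $B$.

\emph{Step 1 (a self-synchronizing code).}
We use fixed marker symbols in the manner of Levenshtein~\cite{levenshtein}.
Choose $\kappa\in(0,\gamma^2/256]$ whose binary entropy, in bits, is at most
$\gamma/4$. There is a template $\zeta\in\{0,1,*\}^{\mathbb Z_B}$ with at most
$\gamma B/4$ entries other than $*$ and with the following property: for each
shift $h\ne0$, at least $\kappa B$ indices $i$ satisfy
$\{\zeta_i,\zeta_{i+h}\}=\{0,1\}$. To see this, let the entries be independent
and equal to $0$ and to $1$ with probability $\gamma/16$ each. The counts in
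question have means $\gamma B/8$ and $\gamma^2B/128$, and one entry changes each
by at most $2$. McDiarmid's inequality and a union bound over $h$ give the
claim.

Filling the starred positions greedily gives at least $2^{(1-\gamma/2)B}$ words
that agree with the template and have pairwise Hamming distance at least
$\kappa B$. Put $q:=\lfloor2^{(1-\gamma/2)B}/r\rfloor$, and label $rq$ of these
words as $c(i,d)$, with $1\le i\le r$ and $0\le d<q$. Set
\[
M:=q^r,\qquad k:=\lfloor\kappa B/5\rfloor .
\]
Since $F\ge(1-\gamma/4)L$, we have $cS^{1-\gamma}\le M\le S$. Also $k\ge cL$.

\emph{Step 2 (an ideal process).}
The ideal process has a hidden counter $J\in\{0,\dots,M-1\}$. The coins are
indexed by $\mathcal J:=\{j:M/3\le j\le2M/3-1\}$, so $K:=|\mathcal J|\asymp M$,
and we put $b_j:=0$ for $j\notin\mathcal J$. A frame is generated as follows.
\begin{itemize}
\item Symbol $1$, the \emph{step bit}, equals $1$ with probability
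$(1+\theta/4)/2$. The counter increases by one if this bit is $1$ and decreases
by one otherwise, except that it stays put if it would leave its range.
\item Symbols $2,\dots,k$ independently equal $1$ with probability
$(1+\theta b_J)/2$, where $J$ is the new value.
\item Let $d_1,\dots,d_r$ be the base-$q$ digits of the new value, least
significant first. Symbols $k+1,\dots,F$ are those of the string
$c(1,d_1)\cdots c(r,d_r)$ at the same positions, each flipped independently with
probability $\delta\le\frac14$.
\end{itemize}
The process is stationary when the position in the frame is uniform and the
counter independently has the law $\nu_\theta(j)\propto\xi^j$, where
$\xi:=(4+\theta)/(4-\theta)$.

We need three estimates for the counter, with time measured in frames. By
symmetry let $\theta\ge0$, so that $\xi\ge e^{\theta/2}$ and $\nu_\theta$ is
nondecreasing. At least $M/6$ counter values exceed every $j\in\mathcal J$ by
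$M/6$ or more. Therefore
\begin{equation}
\nu_\theta(j)\le\frac6M\,e^{-M|\theta|/12},\qquad j\in\mathcal J .
\label{eq:nu}
\end{equation}
The hitting-time formulas for a birth--death chain give
\[
\E_i\tau_{i+1}=\frac{\nu_\theta\{0,\dots,i\}}{\nu_\theta(i)(1+\theta/4)/2}\le2M,
\qquad
\E_i\tau_{i-1}=\frac{\nu_\theta\{i,\dots,M-1\}}{\nu_\theta(i)(1-\theta/4)/2}
\le\frac3{\nu_\theta(i)} .
\]
Summing them and using~\eqref{eq:nu} yields
\begin{equation}
\thit(M-1)\le2M^2,
\qquad
\nu_\theta(j)\,\thit(j)\le12M\quad(j\in\mathcal J).
\label{eq:walk}
\end{equation}

If the position and the counter are revealed along with the symbols, the ideal
process is a coin model. It has $\E_bN_j\le\ell\nu_\theta(j)$, so~\eqref{eq:nu}
gives the first condition in~\eqref{eq:coin}. A call meets at most $\ell/F+2$
frames, each with fewer than $F$ tosses. By Lemma~\ref{lem:chain}(i)
and~\eqref{eq:walk}, the bound~\eqref{eq:pairs} applies with
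$\Gamma=C(\ell/M+FM)$. Hence
\[
\theta^4\,\E_0N_j^2\le C\Bigl(\frac{\ell^2}{M^6}+\frac{F\ell}{M^4}\Bigr).
\]
As $F\le\sqrt M$, the second condition holds too. Given the hidden state, the
average Fisher information of a symbol at $\theta=0$ is
\begin{equation}
I_{\mathrm{id}}=\frac1{16F}+\frac{k-1}{F}\,\frac KM\,\Phi(b).
\label{eq:ideal}
\end{equation}
The coefficient of $\Phi(b)$ is at least $c$. By Lemma~\ref{lem:coin}, every
estimator of $I_{\mathrm{id}}$ has worst-case error at least
\begin{equation}
c\min\bigl\{1,\;M^{5/2}/n+M/\sqrt n\bigr\}.
\label{eq:ideal-lb}
\end{equation}

\emph{Step 3 (a Markov source that imitates it).}
Call a realization of the ideal process \emph{clean} at a given time if at most
$k$ of its last $L$ symbols are flipped. Call a context \emph{admissible} if it
consists of the last $L$ symbols of some clean realization. This notion does not
depend on $\theta$ or $b$. We claim that an admissible context determines the
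law of the next ideal symbol, whichever clean realization produced it.

In a clean realization, any $B$ consecutive symbols of the context differ from
the underlying concatenation of codewords in at most $2k$ positions. If two
different block alignments were consistent with the context, the template would
force $\kappa B\le4k$, which is false. The alignment is thus determined. The
context contains the last $r$ complete blocks, and these decode uniquely because
$4k<\kappa B$. Their labels give the position in the frame.

If the next symbol is a step bit, its law is known. Otherwise the step bit of
the current frame lies in the context, and it is never flipped. Suppose that $i$
blocks of the current frame are complete. If $i=0$, the decoded blocks give the
old counter value, and the step bit gives the new one. If $i\ge1$, they give the
$i$ low digits of the new value and the $r-i$ high digits of the old one. The
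number formed by the high digits increased by one exactly when the step bit is
$1$ and the new low digits are all $0$. It decreased by one exactly when the
step bit is $0$ and the new low digits are all $q-1$. Otherwise it did not
change. The counter is therefore determined, and the claim follows.

At an admissible context $s$, let $T_\theta(\cdot\mid s)$ be this law. At any
other context, fix a shortest continuation that leads to an admissible context,
and emit its first symbol with probability $1-\delta$. All transition
probabilities lie in $[\delta,1-\delta]$. Those that depend on $\theta$ are
affine, at least $\frac38$, and have slope at most $\frac18$ in absolute value.
The model thus belongs to $\mathcal M_\delta(L)$. Denote its transition matrix by
$P$.

Started from the context of a clean realization, the model can be coupled with
the continuation of that realization so that the two agree until cleanness first
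fails. The probability that more than $k$ of $L$ given symbols are flipped is at
most $\pe:=2^L\delta^k$. Since $k\ge cL$, we can fix
$\delta=\delta(\gamma,\beta)$ so that
\begin{equation}
\pe\le S^{-3\beta-10}.
\label{eq:pe}
\end{equation}

\emph{Step 4 (comparison of the stationary laws).}
Let $\theta\ge0$; the other case uses the lower end of the counter range in the
same way. Let $s^\star$ be the last $L$ symbols of two consecutive frames in
which the counter stays at $M-1$, all of the symbols $2,\dots,k$ are $0$, and
nothing is flipped. We bound $\thit(s^\star)$ for $P$.

From any context, the model reaches an admissible one within $L$ steps with
probability at least $(1-\delta)^L$. Choose a clean realization that produces it.
With probability at least $(1-\delta)^L$, its next $L$ symbols contain no flip.
It then stays clean, and ends with no flip among its last $L$ symbols. These two
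stages succeed with probability at least $(9/16)^L\ge1/S$.

Next, by~\eqref{eq:walk}, the ideal counter reaches $M-1$ within $4M^2$ further
frames with probability at least $\frac12$. The two frames after that are those
defining $s^\star$ with probability at least $4^{-2F}\ge S^{-4}$. All stages
together take at most $S^3$ symbols, and during the last two the coupling fails
with probability at most $S^3\pe\le S^{-4}/4$. From every context, the model
thus hits $s^\star$ within $S^3$ steps with probability at least $S^{-5}/4$.
Consequently $\thit(s^\star)\le4S^8$.

Let $\mu_\theta$ be the law of $L$ consecutive symbols of the stationary ideal
process. The coupling gives $\|\mu_\theta P-\mu_\theta\|_1\le2\pe$, and
Lemma~\ref{lem:chain}(ii) gives
\begin{equation}
\|\pi_\theta-\mu_\theta\|_1\le16S^8\pe ,
\label{eq:close}
\end{equation}
uniformly in $\theta$ and $b$.

\emph{Step 5 (transfer of the lower bound).}
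By~\eqref{eq:close} and the coupling, the outputs of a call of length $\ell$ to
the model and to the ideal process are within total variation distance
$8S^8\pe+\ell\pe\le9\ell S^8\pe$. For a whole adaptive procedure, the distance is
at most $9nS^8\pe$. Each context carries Fisher information at most $1$, and at a
clean time this information is that of the next ideal symbol. Hence
$|I-I_{\mathrm{id}}|\le17S^8\pe$, with $I_{\mathrm{id}}$ as in~\eqref{eq:ideal}.

It follows that $R_\delta(n,L)$ is at least~\eqref{eq:ideal-lb} minus
$CnS^8\pe$. By~\eqref{eq:pe} and $n\le CS^{2\beta}$, the subtracted term is at
most $CS^{-\beta-2}$, whereas~\eqref{eq:ideal-lb} is at least
$c/\sqrt n\ge cS^{-\beta}$. For large $L$ it can therefore be absorbed, and
$M\ge cS^{1-\gamma}$ completes the proof.
\end{proof}

\section{Proofs of the Main Theorems}
\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:delta}]
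\emph{Step 1 (upper bound).}
If $n\le S^{2\beta}$, then $\varepsilon=1/S$ and
$\varepsilon^{\beta-1}\le n^{-\rho}$, so~\eqref{eq:upper} gives the three terms
of~\eqref{eq:psi}. If $n>S^{2\beta}$, then $\varepsilon=n^{-1/(2\beta)}$, and the
terms of~\eqref{eq:upper} are $n^{-\rho}$, $n^{-\rho}$ and $\sqrt S\,n^{-2\rho}$.
The last is at most $n^{-\rho}$, since $\sqrt S\le n^{1/(4\beta)}\le n^\rho$. The
error never exceeds $1$, so $R_\delta\le R\le C\psi(n,S)$.

\emph{Step 2 (the memoryless term).}
This is the classical two-point argument for a derivative. Let $\chi$ be a smooth
function supported in $[-1,1]$, with $\chi(0)=0$ and $\chi'(0)=1$, and put
$h:=n^{-1/(2\beta)}$. Consider the i.i.d.\ sources that emit $1$ with
probabilities
\[
\frac12+\frac\theta8
\qquad\text{and}\qquad
\frac12+\frac\theta8+c_1h^\beta\chi(\theta/h).
\]
For small $c_1$, both take values in $[\frac13,\frac23]$ and have their first
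$\beta$ derivatives bounded by $\frac16$, so both belong to
$\mathcal M_{1/4}(L)$. Whatever calls are made, the KL divergence between the
data laws is at most $Cnc_1^2h^{2\beta}\le\frac12$. The Fisher information rates
differ by $4[(\frac18+c_1h^{\beta-1})^2-\frac1{64}]\ge c_1n^{-\rho}$. The
two-prior bound gives $R\ge R_\delta\ge cn^{-\rho}$ for every $\delta\le\frac14$.

\emph{Step 3 (assembly).}
If $L$ is bounded, then $\psi(n,S)\le Cn^{-\rho}$. If $n>S^{2\beta}$, then
$S^{5/2}/n\le S/\sqrt n\le n^{-\rho}$. In these two cases Step~2 proves both lower
bounds. In the remaining case, take the larger of the bound of Step~2 and that of
Proposition~\ref{prop:lfsr} for Theorem~\ref{thm:main}, or that of
Proposition~\ref{prop:counter} for Theorem~\ref{thm:delta}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{lehmann}
E.~L. Lehmann and G.~Casella, \emph{Theory of Point Estimation}, 2nd~ed.
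Springer, 1998.

\bibitem{berisha}
V.~Berisha and A.~O. Hero, ``Empirical non-parametric estimation of the Fisher
information,'' \emph{IEEE Signal Process. Lett.}, vol.~22, no.~7, 2015.

\bibitem{coulton}
W.~R. Coulton and B.~D. Wandelt, ``How to estimate Fisher information matrices
from simulations,'' arXiv:2305.08994, 2023.

\bibitem{shi}
Y.~Shi and C.~R. Rojas, ``Universal estimation of the Fisher information for
processes with memory,'' arXiv:2609.14582, 2026.

\bibitem{willems}
F.~M.~J. Willems, Y.~M. Shtarkov, and T.~J. Tjalkens, ``The context-tree
weighting method: Basic properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
no.~3, 1995.

\bibitem{cai}
H.~Cai, S.~R. Kulkarni, and S.~Verd\'u, ``Universal divergence estimation for
finite-alphabet sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.

\bibitem{fabian}
V.~Fabian, ``Stochastic approximation of minima with improved asymptotic
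speed,'' \emph{Ann. Math. Statist.}, vol.~38, no.~1, 1967.

\bibitem{polyak}
B.~T. Polyak and A.~B. Tsybakov, ``Optimal order of accuracy of search
algorithms in stochastic optimization,'' \emph{Probl. Inf. Transm.}, vol.~26,
no.~2, 1990.

\bibitem{lam}
H.~Lam, H.~Li, and X.~Zhang, ``Minimax efficient finite-difference stochastic
gradient estimators using black-box function evaluations,'' arXiv:2007.04443,
2020.

\bibitem{han}
Y.~Han, J.~Jiao, C.-Z. Lee, T.~Weissman, Y.~Wu, and T.~Yu, ``Entropy rate
estimation for Markov chains with large state space,'' arXiv:1802.07889, 2018.

\bibitem{wolfer}
G.~Wolfer and A.~Kontorovich, ``Minimax testing of identity to a reference
ergodic Markov chain,'' arXiv:1902.00080, 2019.

\bibitem{skorski}
M.~Sk\'orski, ``Learning finite-memory binary sources,'' arXiv:2610.40845, 2026.

\bibitem{ocinneide}
C.~A. O'Cinneide, ``Entrywise perturbation theory and error analysis for Markov
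chains,'' \emph{Numer. Math.}, vol.~65, 1993.

\bibitem{thiede}
E.~Thiede, B.~Van Koten, and J.~Weare, ``Sharp entrywise perturbation bounds for
Markov chains,'' arXiv:1410.1431, 2014.

\bibitem{bickel}
P.~J. Bickel and Y.~Ritov, ``Estimating integrated squared density derivatives:
Sharp best order of convergence estimates,'' \emph{Sankhy\=a Ser.~A}, vol.~50,
1988.

\bibitem{ingster}
Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer, 2003.

\bibitem{paninski}
L.~Paninski, ``A coincidence-based test for uniformity given very sparsely
sampled discrete data,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10, 2008.

\bibitem{golomb}
S.~W. Golomb, \emph{Shift Register Sequences}. Holden-Day, 1967.

\bibitem{tree}
V.~Anantharam and P.~Tsoucas, ``A proof of the Markov chain tree theorem,''
\emph{Statist. Probab. Lett.}, vol.~8, no.~2, 1989.

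\bibitem{aldous}
D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on
Graphs}. Unfinished monograph, 2002.

\bibitem{cho}
G.~E. Cho and C.~D. Meyer, ``Markov chain sensitivity measured by mean first
passage times,'' \emph{Linear Algebra Appl.}, vol.~316, 2000.

\bibitem{tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{burkholder}
D.~L. Burkholder, ``Distribution function inequalities for martingales,''
\emph{Ann. Probab.}, vol.~1, no.~1, 1973.

\bibitem{levenshtein}
V.~I. Levenshtein, ``One method of constructing quasilinear codes providing
synchronization in the presence of errors,'' \emph{Probl. Inf. Transm.}, vol.~7,
no.~3, 1971.

\end{thebibliography}
\end{document}
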